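\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hp}{\widehat{p}}

\begin{document}

\begin{center}
{\Large\textbf{Multilevel Particle Filters: A Short Proof of the\\[1mm] Variance Bound for Normalizing Constants}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we give a short, self-contained proof of the theorem of Jasra, Kamatani, Osei and Zhou on multilevel particle estimates of the marginal likelihood of a partially observed diffusion. For Euler discretizations the proof rests on one inequality, $M\rho\le K\rho$, where $M$ is the coupled transition and $\rho$ is a truncated distance with the discretization error built in. Iterated backward in time, it bounds the increments of the usual likelihood martingale. Iterated forward, it keeps the particle pairs close. The variance rate $h^{1/2}$ follows for all globally Lipschitz coefficients. Given the usual first order bias, both the unbiased and the non-negative estimator then reach a mean square error (MSE) of $\cO(\varepsilon^2)$ at a cost of $\cO(\varepsilon^{-2.5})$.
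\end{abstract}

\section{Introduction}

We study the estimation of the normalizing constant, or marginal likelihood, of a diffusion observed with noise at discrete times. The diffusion has to be discretized, and a particle filter run on a single Euler grid needs work $\cO(\varepsilon^{-3})$ for an MSE of $\cO(\varepsilon^2)$.

Multilevel Monte Carlo \cite{giles,heinrich} lowers such costs by estimating differences between successive grids from coupled samples. The multilevel particle filter (MLPF) of \cite{mlpf} carries this idea to filtering, by coupling the resampling steps of two particle filters. Jasra, Kamatani, Osei and Zhou \cite{nc} used it to build two estimators of the normalizing constant. Their main theorem \cite[Theorem 4.1]{nc} bounds the variance of the unbiased one and leads to the cost $\cO(\varepsilon^{-2.5})$.

The proof in \cite{nc} consists of three inductions on top of the theory of \cite{mlpf}. That theory supplies $L_2$ bounds for single and coupled normalized particle approximations, total variation bounds for the Euler kernels and predictors, and a study of the pairs that have chosen a common ancestor at every resampling step. Such ancestor sets remain in use in later work, e.g.~\cite{anti}. The argument closest to ours is that of Ruzayqat and Jasra \cite{zakai}, for continuous-time observations. They apply Del Moral's martingale decomposition \cite[Section 7.4]{delmoral} to a difference of normalizing constants, and rely on the coupling theory of \cite{jyh}. See also \cite{clt} for asymptotic variances, \cite{beh} for a lower bound in a related setting, and \cite{chada} for a different algorithm with a better rate.

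We also use Del Moral's martingale, and we use the observation of \cite{mlpf} that coupled resampling seldom fails when the pairs are close on average. Our contribution is to replace all the remaining theory by the inequality $M\rho\le K\rho$ for
\[
\rho(x,x')=1\wedge\big\{|x-x'|+h^{1/2}(1+|x|)\big\},
\]
where $h$ is the time step. Since $\rho$ does not vanish on the diagonal, this one inequality accounts for the regularity of the kernels, the difference between them and the moments of the particles. No error bound for a normalized filter, no genealogy and no density estimate enters the variance bound. Combining a distance with a Lyapunov weight is a familiar device for Markov chains \cite{hms,rs}.

Section \ref{sec:setup} fixes the model and Section \ref{sec:mlpf} recalls the algorithm and the estimators. Section \ref{sec:theory} contains the theorem and the cost analysis. The supporting propositions are proved in full in the appendix.

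\section{Set Up}\label{sec:setup}

\subsection{Model}

The signal is the $\R^d$-valued diffusion
\[
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x_0 .
\]
Fix $n\ge1$ and observations $y_1,\dots,y_n$. Let $G_k(x)$ be the density of $y_k$ given $X_k=x$, and put $G_0\equiv1$. The normalizing constant is $p^\infty=\E[\prod_{k=1}^nG_k(X_k)]$.

\subsection{Approximation}

At level $l\ge0$ the transition over unit time is replaced by a Markov kernel $Q^l$. We define $p^l$ as we did $p^\infty$, using the chain with kernel $Q^l$ started at $x_0$. The main example is the Euler scheme with step $h_l=2^{-l}$, for which $Q^l(x,\cdot)$ is the law of $Y_1$, where
\begin{equation}\label{eq:euler}
Y_t=x+\int_0^ta(Y_{\tau_l(s)})\,ds+\int_0^tb(Y_{\tau_l(s)})\,dW_s,\qquad \tau_l(s)=h_l\lfloor s/h_l\rfloor .
\end{equation}
We write $Qf(x)=\int f(y)Q(x,dy)$, $\|f\|=\sup|f|$ and
\[
\delta_l=|||Q^l-Q^{l-1}|||=\sup\big\{\|Q^lf-Q^{l-1}f\|:\ f\text{ Lipschitz},\ \|f\|\le1\big\}.
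\]

\section{Multilevel Particle Filters}\label{sec:mlpf}

\subsection{Coupled Kernel and Algorithm}

For $l\ge1$ let $M^l$ be a Markov kernel on $\R^d\times\R^d$ such that $M^l((x,x'),\cdot)$ has marginals $Q^l(x,\cdot)$ and $Q^{l-1}(x',\cdot)$. The \emph{Euler coupling} runs \eqref{eq:euler} at level $l$ from $x$ and at level $l-1$ from $x'$, with the same $W$.

The levels $0,\dots,L$ of the MLPF are independent. Level $l\ge1$ carries $N_l$ pairs $(X_{k,1}^{l,i},X_{k,2}^{l,i})$, all equal to $(x_0,x_0)$ at time $k=0$. For $j\in\{1,2\}$ set
\[
m_{k,j}^l=\frac1{N_l}\sum_{i=1}^{N_l}G_k(X_{k,j}^{l,i}),\qquad
w_{k,j}^{l,i}=\frac{G_k(X_{k,j}^{l,i})}{N_l\,m_{k,j}^l},\qquad
\alpha_k^l=\sum_{i=1}^{N_l}w_{k,1}^{l,i}\wedge w_{k,2}^{l,i}.
\]
Given the past, the pairs at time $k+1$ are i.i.d., each generated as follows.
\begin{itemize}
\item[\textbf{a.}] With probability $w_{k,1}^{l,i}\wedge w_{k,2}^{l,i}$ take $I_1=I_2=i$, for $1\le i\le N_l$. With the remaining probability $1-\alpha_k^l$ draw $I_1,I_2$ independently, $I_j$ with probabilities proportional to $w_{k,j}^{l,i}-w_{k,1}^{l,i}\wedge w_{k,2}^{l,i}$.
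\item[\textbf{b.}] Draw the new pair from $M^l\big((X_{k,1}^{l,I_1},X_{k,2}^{l,I_2}),\cdot\big)$.
\end{itemize}
Thus $I_j=i$ with conditional probability $w_{k,j}^{l,i}$. Level $0$ has only the component $j=1$: it is an ordinary particle filter with kernel $Q^0$ and $N_0$ particles.

\subsection{Estimation of Normalizing Constants}

With $\hp_j^{\,l}=\prod_{k=1}^nm_{k,j}^l$, the two estimators of \cite{nc} are
\[
\hp=\hp_1^{\,0}+\sum_{l=1}^L\big(\hp_1^{\,l}-\hp_2^{\,l}\big),\qquad\qquad
\widetilde p=\hp_1^{\,0}\prod_{l=1}^L\frac{\hp_1^{\,l}}{\hp_2^{\,l}}.
\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Main Theorem}

We use the following hypotheses, in which $c>1$ is a constant. The first two form assumption (A) of \cite{nc}.
\begin{itemize}
\item[\textbf{(A1)}] $c^{-1}\le G_k\le c$ and $|G_k(x)-G_k(x')|\le c|x-x'|$, for all $k,x,x'$.
\item[\textbf{(A2)}] $|Q^lf(x)-Q^lf(x')|\le c\|f\|\,|x-x'|$, for all $l,x,x'$ and all bounded Lipschitz $f$.
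\item[\textbf{(E)}] $a$ and $b$ are globally Lipschitz, $Q^l$ is the Euler kernel and $M^l$ is the Euler coupling.
\end{itemize}
The letters $C,K$ denote constants in $[1,\infty)$ that depend only on $n$, $c$ and, under (E), on $a,b,x_0$. They never depend on $l$, $L$ or the numbers of particles. The value of $C$ may vary between occurrences.

\begin{theorem}\label{thm:main}
Assume (A1), and either (A2) or (E). For all $L\ge1$ and $N_0,\dots,N_L\ge1$ we have $\E[\hp\,]=p^L$ and
\[
\E\big[(\hp-p^L)^2\big]\le\sum_{l=0}^L\frac{B_l(n)}{N_l},
\]
where $B_0(n)=C$ and, for $l\ge1$:
\begin{itemize}
\item[(i)] under (A2), for any couplings $M^l$,
\[
B_l(n)=C\Big\{\sum_{k=1}^n\E\big[(|X_{k,1}^{l,1}-X_{k,2}^{l,1}|\wedge1)^2\big]+(n-1)\delta_l^2\Big\};
\]
\item[(ii)] under (E), $B_l(n)=Ch_l^{1/2}$.
\end{itemize}
\end{theorem}

Both parts follow by choosing a suitable function on pairs. Call a measurable $\rho$ with $|x-x'|\wedge1\le\rho(x,x')\le1$ a \emph{gauge}. Call it \emph{stable} at level $l$ if, for all measurable $f,g$ with $\|f\|,\|g\|\le1$,
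\begin{equation}\label{eq:stable}
|f(x)-g(x')|\le\rho(x,x')\ \ \forall x,x'\quad\Longrightarrow\quad
|Q^lf(x)-Q^{l-1}g(x')|\le K\rho(x,x')\ \ \forall x,x'.
\end{equation}

\begin{proof}
By Proposition \ref{prop:var}, $\hp_1^{\,l}$ and $\hp_2^{\,l}$ have means $p^l$ and $p^{l-1}$, $\Var(\hp_1^{\,0})\le C/N_0$, and
\begin{equation}\label{eq:level}
\Var\big(\hp_1^{\,l}-\hp_2^{\,l}\big)\le\frac{CV_l}{N_l},\qquad V_l:=\sum_{k=1}^n\E\big[\rho(X_{k,1}^{l,1},X_{k,2}^{l,1})^2\big],
\end{equation}
for every stable gauge $\rho$ (for every gauge if $n=1$). The levels are independent, so it suffices to find such a $\rho$ with $V_l\le B_l(n)$.

(i) Take $\rho(x,x')=1\wedge\{|x-x'|+(n-1)\delta_l\}$, for which the bound on $V_l$ is immediate. The total variation norm of a finite signed measure on $\R^d$ can be computed with Lipschitz test functions, so (A2) and the bound defining $\delta_l$ extend to bounded measurable $f$. For $n\ge2$ and $f,g$ as in \eqref{eq:stable}, we have $\|f-g\|\le(n-1)\delta_l$, and hence
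\[
|Q^lf(x)-Q^{l-1}g(x')|\le2\wedge\big\{c|x-x'|+\delta_l+\|f-g\|\big\}\le2c\,\rho(x,x').
\]

(ii) Take $\rho(x,x')=1\wedge\{|x-x'|+h_l^{1/2}(1+|x|)\}$. By Proposition \ref{prop:euler}, $M^l\rho\le K\rho$. This gives stability, since $|Q^lf(x)-Q^{l-1}g(x')|\le M^l\rho(x,x')$ for $f,g$ as in \eqref{eq:stable}. By Proposition \ref{prop:close} and $\rho^2\le\rho$, it also gives $V_l\le C\rho(x_0,x_0)\le Ch_l^{1/2}$.
\end{proof}

\begin{rem}\rm
Part (i) contains \cite[Theorem 4.1]{nc} with its explicit constants $\overline B_l(n)$. Indeed, up to a factor $C(n)$, the constant $\overline B_l(n)$ dominates the quantity called $B(n-1)$ in \cite[Appendix B]{nc}. That quantity is the square of a sum of non-negative terms, among them the square roots of our $n$ expectations and $n-1$ copies of $\delta_l$. It therefore dominates the expression in braces. This expression is at most $5n$, so its supremum over $N_l$ is finite. The proof treats each level separately, so it also allows the constant in (A2) to depend on $l$, in which case $C$ does too.
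\end{rem}

\begin{rem}\rm
Part (ii) is the rate used in the cost analysis of \cite{nc}, obtained here without (A2), ellipticity or second derivatives. It also avoids the estimate $\delta_l=\cO(h_l)$, which can fail for unbounded coefficients. For $a(x)=-x$ and $b=1$, the law $Q^l(x,\cdot)$ is Gaussian with mean $(1-h_l)^{1/h_l}x$ and variance independent of $x$. Letting $x\to\infty$ shows that $\delta_l=2$ for every $l$.
\end{rem}

\subsection{Cost}

The work of the MLPF in the Euler case is proportional to $\sum_lN_lh_l^{-1}$. As in \cite{nc}, the cost analysis takes the first order bias of the Euler scheme as an input:
\begin{equation}\label{eq:bias}
|p^L-p^\infty|=\cO(h_L).
\end{equation}
This property does not involve the particles and is not used in Theorem \ref{thm:main}. It holds, for instance, if $a,b$ are smooth and bounded with bounded derivatives and $bb^T$ is uniformly positive definite. The densities of $Q^L(x,dy)$ and of the exact transition then differ by at most $Ch_Le^{-|x-y|^2/C}$ \cite{gl}, and \eqref{eq:bias} follows on exchanging the $n$ kernels one at a time.

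\begin{cor}
Assume (A1), (E) and \eqref{eq:bias}. For $\varepsilon\in(0,1)$ take $L=\lceil\log_2(1/\varepsilon)\rceil$ and $N_l=\lceil\varepsilon^{-9/4}h_l^{3/4}\rceil$. Then $\hp$ and $\widetilde p$ both estimate $p^\infty$ with MSE $\cO(\varepsilon^2)$, and the work is $\cO(\varepsilon^{-2.5})$.
\end{cor}

\begin{proof}
We have $S:=\sum_{l=0}^L(B_l(n)/N_l)^{1/2}\le C\varepsilon^{9/8}\sum_{l=0}^Lh_l^{-1/8}\le C\varepsilon$. By Theorem \ref{thm:main} and Proposition \ref{prop:biased}, both estimators are within $CS$ of $p^L$ in $L_2$, and $|p^L-p^\infty|=\cO(\varepsilon)$. Finally $\sum_{l=0}^LN_lh_l^{-1}\le\sum_{l=0}^L(\varepsilon^{-9/4}h_l^{-1/4}+h_l^{-1})\le C\varepsilon^{-5/2}$.
\end{proof}

\appendix

\section{Set Up}

Fix a level $l\ge1$ and drop it from the notation. Write $(Q_1,p_1)=(Q^l,p^l)$ and $(Q_2,p_2)=(Q^{l-1},p^{l-1})$, and let $\F_k$ be generated by the particles up to time $k$. For a gauge $\rho$ put
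\[
\rho_k^i=\rho(X_{k,1}^i,X_{k,2}^i),\qquad D_k=\frac1N\sum_{i=1}^N\rho_k^i .
\]
The pairs at time $k$ are identically distributed, so $\E[D_k]=\E[\rho_k^1]$ and $\E[D_k^2]\le\E[(\rho_k^1)^2]$. By (A1),
\begin{equation}\label{eq:G}
|G_k(x)-G_k(x')|\le c\,\rho(x,x'),\qquad|m_{k,1}-m_{k,2}|\le c\,D_k .
\end{equation}
We repeatedly use the fact that a product of at most $n$ bounded factors is a Lipschitz function of those factors.

\section{Normalizing Constant: Unbiased Estimator}

\begin{prop}\label{prop:var}
Assume (A1). Then $\E[\hp_j]=p_j$ and $\Var(\hp_j)\le C/N$, and the same holds at level $0$ for $j=1$. If $\rho$ is a stable gauge, or any gauge when $n=1$, then
\[
\Var(\hp_1-\hp_2)\le\frac CN\sum_{k=1}^n\E[(\rho_k^1)^2].
\]
\end{prop}

\begin{proof}
Let $f_{n,j}=G_n$ and $f_{k,j}=G_k\,Q_jf_{k+1,j}$ for $0\le k<n$. Define
\[
\xi_{k,j}^i=\Big(\prod_{1\le s<k}m_{s,j}\Big)f_{k,j}(X_{k,j}^i),\qquad Z_{k,j}=\frac1N\sum_{i=1}^N\xi_{k,j}^i .
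\]
All these quantities lie in $[0,c^n]$, and $Z_{0,j}=p_j$, $Z_{n,j}=\hp_j$. Since $I_j$ has conditional law $w_{k,j}$,
\[
\E[\xi_{k+1,j}^1\mid\F_k]=\Big(\prod_{1\le s\le k}m_{s,j}\Big)\sum_{i=1}^Nw_{k,j}^i\,Q_jf_{k+1,j}(X_{k,j}^i)=Z_{k,j}.
\]
So $(Z_{k,j})_k$ is a martingale and $\E[\hp_j]=p_j$. Martingale increments are orthogonal, and the pairs $(\xi_{k,1}^i,\xi_{k,2}^i)$ are i.i.d.\ given $\F_{k-1}$. Therefore
\begin{equation}\label{eq:identity}
\Var(\hp_1-\hp_2)=\frac1N\sum_{k=1}^n\E\big[\Var(\xi_{k,1}^1-\xi_{k,2}^1\mid\F_{k-1})\big]
\le\frac1N\sum_{k=1}^n\E\big[(\xi_{k,1}^1-\xi_{k,2}^1)^2\big].
\end{equation}
The same calculation for one component, which applies also at level $0$, gives $\Var(\hp_j)\le nc^{2n}/N$.

Next, $|f_{k,1}(x)-f_{k,2}(x')|\le C\rho(x,x')$ for $k=n,\dots,1$. For $k=n$ this is \eqref{eq:G}. To pass from $k+1$ to $k$, apply \eqref{eq:stable} to $f_{k+1,1}/C$ and $f_{k+1,2}/C$, then multiply by $G_k$ and use \eqref{eq:G}. Comparing $\xi_{k,1}^1$ and $\xi_{k,2}^1$ factor by factor now gives
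\[
|\xi_{k,1}^1-\xi_{k,2}^1|\le C\big(D_1+\dots+D_{k-1}+\rho_k^1\big).
\]
Insert this in \eqref{eq:identity} and use $\E[D_s^2]\le\E[(\rho_s^1)^2]$.
\end{proof}

\begin{prop}\label{prop:close}
Assume (A1) and let $\rho$ be a gauge with $M\rho\le K\rho$. Then $\E[\rho_k^1]\le C\rho(x_0,x_0)$ for $0\le k\le n$.
\end{prop}

\begin{proof}
The number $Nw_{k,j}^i$ is the ratio of $G_k(X_{k,j}^i)$ to $m_{k,j}$, both in $[c^{-1},c]$. Hence $Nw_{k,j}^i\le c^2$ and, by \eqref{eq:G}, $N|w_{k,1}^i-w_{k,2}^i|\le C(\rho_k^i+D_k)$. It follows that $1-\alpha_k=\frac12\sum_i|w_{k,1}^i-w_{k,2}^i|\le CD_k$. Bounding $\rho$ by $1$ when the indices are drawn separately, we get
\[
\E[\rho_{k+1}^1\mid\F_k]\le\sum_{i=1}^N(w_{k,1}^i\wedge w_{k,2}^i)\,K\rho_k^i+(1-\alpha_k)\le CD_k .
\]
Thus $\E[\rho_{k+1}^1]\le C\,\E[\rho_k^1]$, and $\rho_0^1=\rho(x_0,x_0)$.
\end{proof}

The last ingredient is a restatement of the classical strong error bound for the Euler scheme \cite{kp}. We include the usual argument, since the dependence on the starting points matters.

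\begin{prop}\label{prop:euler}
Assume (E). Let $r(x,x')=|x-x'|+h_l^{1/2}(1+|x|)$ and $\rho=1\wedge r$. Then $M\rho\le K\rho$.
\end{prop}

\begin{proof}
Let $Y,Y'$ solve \eqref{eq:euler} at levels $l,l-1$ from $x,x'$, with the same $W$. Linear growth of $a$ and $b$, It\^o's isometry and Gr\"onwall's lemma give $\sup_{t\le1}\E|Y_t|^2\le C(1+|x|)^2$. As $\tau_l(s)-\tau_{l-1}(s)\in\{0,h_l\}$, it follows that $\E|Y_{\tau_l(s)}-Y_{\tau_{l-1}(s)}|^2\le Ch_l(1+|x|)^2$. By the Lipschitz property, the finite function $e(t)=\sup_{s\le t}\E|Y_s-Y_s'|^2$ then satisfies, for $t\le1$,
\[
e(t)\le3|x-x'|^2+C\int_0^t\E|Y_{\tau_l(s)}-Y'_{\tau_{l-1}(s)}|^2ds\le Cr(x,x')^2+C\int_0^te(s)\,ds .
\]
So $e(1)\le Cr(x,x')^2$, and $Mr(x,x')=\E|Y_1-Y_1'|+h_l^{1/2}(1+\E|Y_1|)\le Kr(x,x')$. Finally $M\rho\le1\wedge Mr\le K\rho$.
\end{proof}

\section{Normalizing Constant: Biased Estimator}

This section is not needed for Theorem \ref{thm:main}. Write $\|\cdot\|_2$ for the $L_2$ norm of a random variable.

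\begin{prop}\label{prop:biased}
In either case of Theorem \ref{thm:main}, let $S=\sum_{l=0}^L(B_l(n)/N_l)^{1/2}$. Then $\|\widetilde p-p^L\|_2\le c^n(e^{CS}-1)$. In case (ii), $\|\widetilde p-p^L\|_2\le CS$ for all $L$ and $N_0,\dots,N_L\ge1$.
\end{prop}

\begin{proof}
We have $\widetilde p=p^L\prod_{l=0}^L(1+\zeta_l)$, where $\zeta_0=\hp_1^{\,0}/p^0-1$ and, in the notation of level $l\ge1$,
\[
\zeta_l=\frac{p_2\hp_1}{p_1\hp_2}-1=\frac{p_2(\hp_1-\hp_2)-(p_1-p_2)\hp_2}{p_1\hp_2}.
\]
The last numerator has mean zero and the denominator is at least $c^{-2n}$. For the gauge used in Theorem \ref{thm:main}, \eqref{eq:G} gives $|p_1-p_2|\le\E|\hp_1-\hp_2|\le C\sum_{k=1}^n\E[D_k]\le CV_l^{1/2}$, with $V_l\le B_l(n)$ as in \eqref{eq:level}. Proposition \ref{prop:var} therefore yields $\|\zeta_l\|_2\le C(B_l(n)/N_l)^{1/2}$ for every $l\ge0$. Expanding the product and using independence,
\[
\Big\|\prod_{l=0}^L(1+\zeta_l)-1\Big\|_2\le\prod_{l=0}^L\big(1+\|\zeta_l\|_2\big)-1\le e^{CS}-1 .
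\]
As $p^L\le c^n$, the first claim follows. In case (ii), $S\le C\sum_{l\ge0}h_l^{1/4}$ is bounded, which gives the second.
\end{proof}

\begin{rem}\rm
In \cite[Proposition C.1]{nc} a bound linear in $S$ is stated under (A1) and (A2) alone, with a constant independent of $L$. This requires some restriction on the couplings. Take $n=1$, all $N_l=1$, identical kernels coupled independently, and $G_1$ not almost surely constant under $Q^0(x_0,\cdot)$. Each ratio in $\widetilde p$ has second moment $\E[G_1^2]\,\E[G_1^{-2}]>1$, so the MSE grows geometrically in $L$, while $S=\cO(L)$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{beh} \textsc{Beh}, J., \textsc{Del Moral}, P. \& \textsc{Jasra}, A. (2026). Multilevel filtering on manifolds with light Schr\"odinger bridges. arXiv:2611.22443.

\bibitem{chada} \textsc{Chada}, N. K., \textsc{Franks}, J., \textsc{Jasra}, A., \textsc{Law}, K. J. H. \& \textsc{Vihola}, M. (2018). Unbiased inference for discretely observed hidden Markov model diffusions. arXiv:1807.10259.

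\bibitem{delmoral} \textsc{Del Moral}, P. (2004). \emph{Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer: New York.

\bibitem{giles} \textsc{Giles}, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, \textbf{56}, 607--617.

\bibitem{gl} \textsc{Gobet}, E. \& \textsc{Labart}, C. (2008). Sharp estimates for the convergence of the density of the Euler scheme in small time. \emph{Electron. Commun. Probab.}, \textbf{13}, 352--363.

\bibitem{hms} \textsc{Hairer}, M., \textsc{Mattingly}, J. C. \& \textsc{Scheutzow}, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, \textbf{149}, 223--259.

\bibitem{heinrich} \textsc{Heinrich}, S. (2001). Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 58--67. Springer: Berlin.

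\bibitem{mlpf} \textsc{Jasra}, A., \textsc{Kamatani}, K., \textsc{Law}, K. J. H. \& \textsc{Zhou}, Y. (2015). Multilevel particle filters. arXiv:1510.04977.

\bibitem{nc} \textsc{Jasra}, A., \textsc{Kamatani}, K., \textsc{Osei}, P. P. \& \textsc{Zhou}, Y. (2016). Multilevel particle filters: normalizing constant estimation. arXiv:1605.04963.

\bibitem{anti} \textsc{Jasra}, A., \textsc{Maama}, M. \& \textsc{Ombao}, H. (2023). Antithetic multilevel particle filters. arXiv:2301.12371.

\bibitem{clt} \textsc{Jasra}, A. \& \textsc{Yu}, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

\bibitem{jyh} \textsc{Jasra}, A., \textsc{Yu}, F. \& \textsc{Heng}, J. (2019). Multilevel particle filters for the non-linear filtering problem in continuous time. arXiv:1907.06328.

\bibitem{kp} \textsc{Kloeden}, P. E. \& \textsc{Platen}, E. (1992). \emph{Numerical Solution of Stochastic Differential Equations}. Springer: Berlin.

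\bibitem{rs} \textsc{Rudolf}, D. \& \textsc{Schweizer}, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, \textbf{24}, 2610--2639.

\bibitem{zakai} \textsc{Ruzayqat}, H. M. \& \textsc{Jasra}, A. (2020). Unbiased estimation of the solution to Zakai's equation. arXiv:2002.01270.

\end{thebibliography}

\end{document}
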